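# CONSERVATIVE UNCERTAINTY ESTIMATION UNDER ADAPTIVE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a network fitted to a random prior is a popular measure of uncertainty. Ciosek et al. (2020) showed that, for a Gaussian process prior and any predictor, the expected squared error at a fixed input is at least the Bayesian posterior variance. In applications, however, inputs and training data are chosen by looking at earlier uncertainties. We prove that conservatism survives this feedback, and we find exactly how long it lasts. With $m$ prior outputs in total, the whole estimated covariance matrix at $q$ adaptively chosen inputs dominates the posterior covariance with high probability, up to a factor of order $(1-q/m)^2$. This order is optimal, and the factor tends to one as $q/m\to0$. The kernel, the input space and the predictor are arbitrary, and retraining on queried inputs is allowed. For a fixed training set, a uniform guarantee holds for $m$ queries and is impossible for $m+1$.

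## 1 INTRODUCTION

Uncertainty estimates are usually computed in order to act on them. An exploring agent moves toward states with high uncertainty, an active learner asks for their labels, and an attacker searches for unfamiliar inputs with low uncertainty. In each case, the next input depends on estimates that have already been released.

A simple way to produce such estimates is to draw a random *prior* network, fit a *predictor* to it on the training inputs, and report the squared difference between the two (Osband et al., 2018; Burda et al., 2018). The main theorem of Ciosek et al. (2020) says that this estimate is *conservative*: on average, it is no smaller than the posterior variance. Its appeal is that it assumes nothing about the predictor. It does assume that the training set and the test point are independent of the sampled priors, and this fails as soon as anyone acts on an estimate. The later results known to us either keep this assumption or restrict the predictor to a linear rule (Section 6).

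**Contributions** We remove the independence assumption while leaving the predictor arbitrary. Theorem 1 also strengthens the conclusion. It holds for the sampled priors with high probability, its error is multiplicative, and it controls covariances as well as variances. Propositions 1 and 2 show that its rate is optimal and that the query limit is exactly the number of prior outputs. Corollaries 1 and 2 cover priors of finite width and give a guarantee at all inputs simultaneously for ReLU networks.

## 2 PRELIMINARIES

Let $k$ be a positive semi-definite kernel on a set $\mathcal X$. We use $B$ priors with $M$ outputs each and stack them into $f:\mathcal X\to\mathbb R^m$, where $m=MB$. The coordinates of $f$ are independent centered Gaussian processes (GPs) with kernel $k$, as they are for infinitely wide networks. Observation noise is included by treating repeated observations as distinct points of $\mathcal X$ and adding the noise variance to the diagonal of $k$.

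Write $k(x,x')=\langle\psi(x),\psi(x')\rangle$ for a feature map $\psi$ into a Hilbert space. We denote orthogonal projection onto a subspace $S$ by $P_S$, and put $P_S^\perp=I-P_S$. For a finite training set $X$ with $\mathcal S=\operatorname{span}\psi(X)$, the posterior covariance and variance are

$$k_X(x,x')=\langle P_{\mathcal S}^\perp\psi(x),P_{\mathcal S}^\perp\psi(x')\rangle,\qquad \sigma_X^2(x)=k_X(x,x).$$

The uncertainty estimate of a stacked predictor $h:\mathcal X\to\mathbb R^m$ is

$$\hat\sigma_\mu^2(x)=\tfrac1m\|f(x)-h(x)\|^2. \tag{1}$$

We write $\chi_j$ for a chi variable with $j$ degrees of freedom, and $A\succeq A'$ when $A-A'$ is positive semi-definite.

## 3 QUERYING RANDOM PRIORS ADAPTIVELY

**Intuition** Equation 1 reveals the distance from the unknown vector $f(x)$ to the known vector $h(x)$. A predictor that varies quickly supplies many such reference vectors at nearby inputs, so $f(x)$ can be located from enough distances. This attack uses up one of the $m$ output dimensions per query. We show that no strategy exhausts them sooner.

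**Protocol** We merge the training algorithm and whoever selects the inputs into a single *user*. The user makes finitely many moves of two kinds, in any order, ending with the $q$-th score.

- **TRAIN.** Choose a finite batch of inputs, add it to the training set, and observe $f$ on it.
- **SCORE.** For the $t$-th score, choose an input $x_t$ and a predictor $h_t$. With $r_t=f(x_t)-h_t(x_t)$, observe $\frac1m\langle r_s,r_t\rangle$ for all $s\le t$.

Each choice may be any measurable function of earlier observations and an independent random seed. The term $s=t$ is the usual estimate in equation 1, and the user is free to ignore the other terms. All observations are exact real numbers. Values of $f$ are drawn when first needed, from their Gaussian conditional law. For priors with measurable paths, this is equivalent to drawing $f$ in advance.

**Cost of Retraining** The *cost* of a batch is the smaller of two numbers: how many of its points have not been scored, and how many scores have been made so far. Let the integer $n$ be a deterministic bound on the total cost.

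An initial training set of any size costs nothing, and neither does training on scored points. The basic case is therefore $n=0$. If there is at most one batch between consecutive scores, one can take $n=q(q-1)/2$, however large the batches are.

## 4 THEORETICAL RESULTS

Section 4.1 gives lower bounds on the uncertainties, and Section 4.2 shows that they are sharp. All proofs are in Appendix B.

### 4.1 Uncertainties Stay Conservative under Adaptive Queries

**A Single Query** For fixed $X$ and $x_\star$, Proposition 1 of Ciosek et al. (2020) gives

$$\mathbb E\,\hat\sigma_\mu^2(x_\star)\ge\sigma_X^2(x_\star). \tag{2}$$

Their Corollary 1 passes to sampled priors by Chebyshev's inequality. Its margin is additive, and their bound on that margin requires a bounded predictor and does not improve with $M$. A standard property of noncentral chi-squared variables already gives more.

**Lemma 1.** *Fix $X$ and $x_\star$, and let $h$ depend on $f(X)$ and an independent seed. Then $\hat\sigma_\mu^2(x_\star)$ stochastically dominates $\sigma_X^2(x_\star)\chi_m^2/m$.*

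Taking expectations recovers equation 2. The difficulty begins at the second query, because the law of $f$ given a score is no longer Gaussian.

**Joint Conservatism** Let $X_t$ be the training set at the $t$-th score. The estimated and Bayesian covariance matrices at that time are

$$\hat\Sigma_t=\big(\tfrac1m\langle r_i,r_j\rangle\big)_{i,j\le t},\qquad \Sigma_t=\big(k_{X_t}(x_i,x_j)\big)_{i,j\le t}.$$

We measure conservatism by

$$\Lambda=\sup\{\lambda\ge0:\ \hat\Sigma_t\succeq\lambda\Sigma_t\ \text{ for all }t\le q\}.$$

In particular, every released estimate satisfies $\hat\sigma_\mu^2(x_t)\ge\Lambda\,\sigma_{X_t}^2(x_t)$.

**Theorem 1** (Adaptive Conservatism)**.** *Let $1\le q\le m$ and $\delta\in(0,1)$, and put $\nu=m-q+1$. The following hold for every kernel and every user.*

*(a) For all $\lambda>0$ and $1\le p<\nu$,*

$$\mathbb P(m\Lambda<\lambda)\le\lambda^{p/2}\,\frac{\mathbb E\chi_{q+n}^{p}\;\mathbb E\chi_\nu^{-p}}{\mathbb E\chi_1^{p}}. \tag{3}$$

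*If there is no training after the first score, this holds for all $0<p<\nu$.*

*(b) If $q\le m-3$, then with probability at least $1-\delta$,*

$$\Lambda\ge\frac{(m-q+1)^2}{4\mathrm e\,m(m+n)}\;\delta^{4/(m-q+1)}. \tag{4}$$

*(c) If $2q+n\le m$, then with probability at least $1-\delta$,*

$$\sqrt\Lambda\ge\sqrt{1-\frac qm}-\sqrt{\frac{q+n}m}-\sqrt{\frac{2\log(1/\delta)}m}. \tag{5}$$

No bound involves the kernel, the input dimension, the size of the initial training set, or the size or smoothness of the predictor.

**Idea of the Proof** Once the Gaussian density is divided out, the conditional law of the prior is invariant under a large group of rigid motions. We use this to identify the most damaging next query against any one direction $v$ in feature space. That query turns out to need no information about the other directions. Its value is therefore a supremum of convex functions of $v$, and so is convex. Averaging over a Gaussian $v$ gives a potential that loses one degree of freedom at each score. By convexity, training cannot increase this potential on average.

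### 4.2 The Rate and the Query Limit are Sharp

**The Rate** Even the ideal predictor, queried at fixed points, does little better than Theorem 1 guarantees.

**Proposition 1.** *Fix $X$ and $x_1,\dots,x_q$ with $\Sigma_q$ nonsingular, and let the predictor be the posterior mean. Then $m\Lambda$ has the law of the squared least singular value of an $m\times q$ standard Gaussian matrix. In particular, $\Lambda\to(1-\sqrt\alpha)^2$ in probability when $m\to\infty$ and $q/m\to\alpha\in(0,1)$.*

In the same limit with $n=0$, equation 4 gives $(1-\alpha)^2/(4\mathrm e)$, which is at least $(1-\sqrt\alpha)^2/(4\mathrm e)$. Adaptivity, retraining on scored points and an arbitrary predictor thus cost at most a factor $4\mathrm e$ together. For small $\alpha$, equation 5 gives $1-2\sqrt\alpha+O(\alpha)$, so the leading constant is exact.

**The Query Limit** For a fixed training set and $q=m$, equation 3 with $p=1/2$ gives $\mathbb P(\Lambda\ge c)\ge1-\delta$ for some $c>0$ depending only on $m$ and $\delta$. One more query destroys every such guarantee, even for individual variances.

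**Proposition 2** (Failure at $m+1$ Queries)**.** *Let $k$ be any continuous kernel on $\mathbb R^d$, let $X$ be finite, and suppose $\sigma_X^2(x_0)>0$. For every $\epsilon\in(0,1)$ there are a ReLU predictor with one hidden layer and zero training error, and a rule for choosing inputs from the scalar estimates alone, such that with probability at least $1-\epsilon$,*

$$\hat\sigma_\mu^2(x_{m+1})\le\epsilon\,\sigma_X^2(x_{m+1})\qquad\text{and}\qquad\sigma_X^2(x_{m+1})\ge\tfrac12\sigma_X^2(x_0).$$

The predictor built in the proof would fail at the second query if the vector $r_1$ were released. Keeping residual vectors hidden is therefore essential.

## 5 PRACTICAL CONSEQUENCES OF THE THEORY

**Choosing the Number of Outputs** By equation 5, a number of outputs of order $(q+n+\log(1/\delta))/\epsilon^2$ ensures $\Lambda\ge1-\epsilon$. Only the product $MB$ matters. For example, take $M=512$ and $B=10$, as in Ciosek et al. (2020), with $n=0$. With probability at least $0.99$, each of $100$ adaptively requested estimates is at least $0.65$ times the posterior variance.

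**Priors of Finite Width** No infinite-width limit is needed if the Bayesian reference uses the features of the prior network.

**Corollary 1.** *Let $B=1$ and $f(x)=\Theta\phi(x)$, where $\phi$ is a random network of any architecture and $\Theta$ is an independent standard Gaussian matrix with $M$ rows. Theorem 1 holds conditionally on $\phi$, with $m=M$ and $k(x,x')=\langle\phi(x),\phi(x')\rangle$, even if the user knows $\phi$.*

The reference here is Bayesian inference over the last layer, which differs from inference with the infinite-width kernel. Gaussian label noise may be added as in Section 2.

**Conservatism at All Inputs** For piecewise linear networks, the matrix form of Theorem 1 lets a few points certify a whole linear region.

**Corollary 2.** *In Corollary 1, fix the training set. Suppose that $\phi$ and the predictor are ReLU networks on $\mathbb R^d$ that, placed side by side, have at most $L$ hidden layers of at most $W$ units each, where $W\ge d$. Let $M\ge2d+2$. For any training algorithm, with probability at least $1-\delta$, every $x\in\mathbb R^d$ satisfies*

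$$\hat\sigma_\mu(x)\ge\frac{\sqrt{M-d-1}-\sqrt{d+1}-\sqrt{2dL\log(\mathrm eW/d)+2\log(1/\delta)}}{\sqrt M}\;\sigma_X(x).$$

No bound on the weights is required. Unlike Theorem 1, this statement also protects against an attacker who can inspect both networks.

## 6 PRIOR WORK

**Random Priors** The estimator comes from Burda et al. (2018), building on Osband et al. (2018). Conservatism for arbitrary predictors is due to Ciosek et al. (2020), whose theorem is our starting point. Zanger et al. (2026) find the exact law of the error at fixed inputs for infinitely wide predictors trained by gradient flow, and design a target that produces posterior samples. They obtain equalities for that training rule, whereas we obtain inequalities for all rules and for adaptive inputs.

**Ensembles in Linear Bandits** Reusing random targets on adaptively collected data is studied by Ash et al. (2022), Janz et al. (2023; 2026) and Li et al. (2024). Their guarantees concern linear least-squares updates. Ensembles of size roughly $d\log T$ then suffice for $T$ rounds in feature dimension $d$. This allows many more rounds than Theorem 1 when $d$ is small. Proposition 2 shows that no such conservatism bound holds for arbitrary predictors.

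**Adaptive Queries to Gaussian Matrices** When the predictor is the posterior mean, the estimate is a Gaussian norm sketch. Such a sketch withstands order $m$ adaptive queries and no more (Ben-Eliezer et al., 2020; Cherapanamjeri & Nelson, 2020; see Woodruff & Zhou, 2026, Section 5.1). Modified estimators can last longer (see Cohen & Stemmer, 2026). The usual robustness proof for the Gaussian sketch reveals each sketched vector, so it cannot handle arbitrary predictors.

Rotational reductions of adaptive queries appear in Braverman et al. (2020) and Swartworth & Woodruff (2023), and our proof of part (c) follows that pattern. It stops at $q=m/2$, because it charges each query both a row and a column. Dorn et al. (2026) analyze Wishart matrices under adaptive quadratic-form queries without shifts.

**Shifted Gaussian Matrices** Sankar et al. (2006) and Hu et al. (2026) study least singular values under deterministic shifts. Theorem 1 permits each column's shift to depend on the Gram matrix of the earlier shifted columns. We take from Sankar et al. the device of testing against an independent Gaussian direction and conditioning on its complement. The reflection step in Lemma 4 is the classical two-point rearrangement (Baernstein & Taylor, 1976). The union bound over linear regions in Corollary 2 follows Bora et al. (2017).

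## 7 CONCLUSIONS

Random priors remain conservative when their estimates guide the choice of inputs, whatever the predictor. For a fixed training set, the guarantee lasts for exactly as many queries as the priors have outputs. For covariance matrices, it deteriorates at the same rate, up to a constant, as it does without adaptivity. We do not know whether the factor $4\mathrm e$ or the dependence on $n$ can be removed, or whether individual variances admit a better rate as $q$ approaches $m$.

# APPENDICES

## APPENDIX A BACKGROUND

We use four standard facts.

**(F1)** If $g\sim\mathcal N(0,I_j)$ and $b$ is fixed, then $\|g-b\|$ stochastically dominates $\|g\|$. For real $j>0$ and $r>-j$, we have $\mathbb E\chi_j^r=2^{r/2}\,\Gamma(\frac{j+r}2)/\Gamma(\frac j2)$.

**(F2)** The least singular value of a $j\times D$ standard Gaussian matrix with $j\ge D$ is at least $\sqrt j-\sqrt D-\tau$ with probability at least $1-\mathrm e^{-\tau^2/2}$, for every $\tau>0$ (Davidson & Szarek, 2001, Theorem II.13).

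**(F3)** The square of that singular value, divided by $j$, converges in probability to $(1-\sqrt\alpha)^2$ when $j\to\infty$ and $D/j\to\alpha\in(0,1)$ (Silverstein, 1985).

**(F4)** Let $\rho$ be a Borel probability measure on a Euclidean space, and let $F$ be bounded and Borel. For $\rho$-almost every $y$, the $\rho$-average of $F$ over the closed ball of radius $\epsilon$ about $y$ tends to $F(y)$ as $\epsilon\to0$ (Lebesgue–Besicovitch; Evans & Gariepy, 1992, Section 1.7).

## APPENDIX B PROOFS

### Appendix B.1 Reduction to a Gaussian Matrix

Put $D=q+n$, and let $G$ be an $m\times D$ standard Gaussian matrix. The *matrix game* has two kinds of move.

- A training move chooses $w\in\mathbb R^D$, observes $y=Gw$, and records the pair $(w,y)$.
- The $t$-th score chooses and records a pair $(u_t,a_t)\in\mathbb R^D\times\mathbb R^m$. With $r_t=Gu_t-a_t$, it observes $\langle r_s,r_t\rangle$ for $s\le t$.

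Let $S$ be the span of the training directions $w$ used so far, and let $S_t$ be its value at the $t$-th score. Let $Q$ be the span of $S$ and the directions $u_s$ used so far. Write $U_t=[u_1,\dots,u_t]$ and $R_t=[r_1,\dots,r_t]$.

**Lemma 2.** *Every user can be simulated by a randomized strategy in the matrix game such that*

$$m\hat\Sigma_t=R_t^\top R_t,\qquad\Sigma_t=U_t^\top P_{S_t}^\perp U_t\qquad(t\le q), \tag{6}$$

*and $Q\ne\mathbb R^D$ at all times before the last score.*

*Proof.* Let $\mathcal Q$ be the span of the features of all inputs used so far, and let $\mathcal S\subseteq\mathcal Q$ be the span of the training features. Sampling $f$ sequentially amounts to building a linear map $\mathbf G:\mathcal Q\to\mathbb R^m$ with $f(x)=\mathbf G\psi(x)$. Each new orthonormal basis vector of $\mathcal Q$ receives a fresh $\mathcal N(0,I_m)$ image.

We maintain an orthogonal decomposition $\mathcal Q=\mathcal H_0\oplus\mathcal H_1$ with $\mathcal H_0\subseteq\mathcal S$. At a score, the new direction, if there is one, goes into $\mathcal H_1$. Suppose that a batch after $t$ scores enlarges $\mathcal S$ to $\mathcal S'$. Add $\mathcal Z=\mathcal S'\cap\mathcal Q^\perp$ to $\mathcal H_0$, and add the orthogonal complement of $\mathcal Q\oplus\mathcal Z$ in $\mathcal Q+\mathcal S'$ to $\mathcal H_1$.

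The increase in $\dim\mathcal H_1$ is at most the number of unscored points in the batch. It is also at most $\dim(\mathcal S'\cap\mathcal S^\perp)-\dim\mathcal Z$, which is the rank of $P_{\mathcal Q}$ on $\mathcal S'\cap\mathcal S^\perp$. The image of this map lies in $\mathcal Q\cap\mathcal S^\perp$, whose dimension is at most $t$. The increase is thus bounded by the cost of the batch. Hence $\dim\mathcal H_1\le D-1$ before the last score, and $\dim\mathcal H_1\le D$ after it.

Identify the successive basis vectors of $\mathcal H_1$ with the standard basis of $\mathbb R^D$, and use the columns of $G$ as their images. For $\mathcal H_0$, use a separate Gaussian sequence, which we add to the seed. A score then corresponds to

$$u_t=P_{\mathcal H_1}\psi(x_t),\qquad a_t=h_t(x_t)-\mathbf GP_{\mathcal H_0}\psi(x_t).$$

Since $\mathcal S=\mathcal H_0\oplus(\mathcal S\cap\mathcal H_1)$, the labels of a batch can be computed from the seed and from training moves that extend a basis of $S=\mathcal S\cap\mathcal H_1$. Later additions to $\mathcal H_0$ and $\mathcal H_1$ are orthogonal to $\psi(x_s)$. Thus $P_{\mathcal S}^\perp\psi(x_s)$ is identified with $P_S^\perp u_s$ at all later times, which gives equation 6. □

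From now on we condition on the seed. The strategy is then deterministic and makes at most $q+D$ moves.

### Appendix B.2 Symmetry of the Conditional Law

Call a law $\pi$ on $\mathbb R^{m\times D}$ *symmetric* for a list of pairs if the measure $\mathrm e^{\|G\|_F^2/2}\pi(dG)$ is invariant under every map

$$T(G)=OG+C,\quad\text{where $O$ is orthogonal and $Cu=(I-O)a$ for each listed pair $(u,a)$.} \tag{7}$$

**Lemma 3.** *Suppose the law of $G$ is symmetric for the recorded pairs, and one more move is made. For almost every observation, the conditional law is symmetric for the enlarged list. Consequently, the law of $G$ given the history is almost surely symmetric at every stage.*

*Proof.* Let $Y(G)$ be the observation, and let $\pi_y$ be the conditional law given $Y=y$. Let $\pi_{y,\epsilon}$ be $\pi$ conditioned on the set $A_{y,\epsilon}=\{G:\|Y(G)-y\|\le\epsilon\}$.

Apply (F4) to $y\mapsto\int\varphi\,d\pi_y$ for each $\varphi$ in a countable, uniformly dense family of compactly supported continuous functions. For $y$ outside one null set, we obtain $\int\varphi\,d\pi_{y,\epsilon}\to\int\varphi\,d\pi_y$ for every compactly supported continuous $\varphi$.

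Fix such a $y$, and let $T$ satisfy equation 7 for the enlarged list. Then $T(G)u-a=O(Gu-a)$ for every listed pair. So $T$ preserves inner products of residuals, and it preserves $\|Gw-y\|$ if the move was a training move. In both cases it preserves $A_{y,\epsilon}$. Since $T$ also satisfies equation 7 for the old list,

$$\int\varphi(T(G))\,\mathrm e^{\|G\|_F^2/2}\,d\pi_{y,\epsilon}=\int\varphi(G)\,\mathrm e^{\|G\|_F^2/2}\,d\pi_{y,\epsilon}.$$

Both integrands are continuous with compact support, so we may let $\epsilon\to0$.

The last claim follows by induction, because the initial reweighted measure is a multiple of Lebesgue measure. □

### Appendix B.3 The Best Query against One Direction

Fix $0<p<\nu$ and put $\kappa_j=\mathbb E\chi_j^{-p}$. Consider a history with $t\le q-1$ scores whose conditional law $\pi$ is symmetric and agrees with the recorded labels. Define

$$N(v)=\sup\{\langle v,U_tc\rangle:\ c\in\mathbb R^t,\ \|R_tc\|<1\}\in[0,\infty].$$

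Equivalently, $1/N(v)=\inf\{\|R_tc\|:\langle v,U_tc\rangle=1\}$. Let $N_{u,a}(v)$ be the same quantity after appending a hypothetical score $(u,a)$. Set

$$V(v)=\mathbb E_\pi N_{v,0}(v)^p,\qquad V^*(v)=\sup_{u,a}\ \mathbb E_\pi N_{u,a}(v)^p.$$

For fixed $u$, $a$ and $G$, the function $N_{u,a}$ is a nonnegative supremum of linear functions. Hence $V^*$ is convex when $p\ge1$.

**Lemma 4.** *Let $v\in S^\perp\setminus Q$.*

*(i) We have $V(v)=V^*(v)$.*

*(ii) Suppose $t\le q-2$ and the next move is a score. If $V'$ denotes the function $V$ after that move, then*

$$\mathbb E_\pi V'(v)\le\frac{\kappa_{m-t-1}}{\kappa_{m-t}}\,V(v).$$

*Proof.* By homogeneity, assume $\|v\|=1$. Write $g=Gv$ and $G_0=G-gv^\top$.

*Step 1: nondegeneracy.* Equation 7 with $O=I$ allows every translation $C$ that vanishes on $Q$. A locally finite measure that is invariant under translations of one factor is a product with Lebesgue measure on that factor. Under $\pi$, the restriction of $G$ to $Q^\perp$ is therefore standard Gaussian and independent of its restriction to $Q$. As $v\notin Q$ and $t<m$,

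$$g\notin\operatorname{span}(r_1,\dots,r_t)\quad\text{almost surely.} \tag{8}$$

*Step 2: conditioning on $G_0$.* Put $\beta_s=\langle v,u_s\rangle$ and $b_s=a_s-G_0u_s$, so that $r_s=\beta_sg-b_s$. Define $\beta'$ and $b'$ in the same way for an additional pair $(u,a)$. Given $G_0$, all these quantities are fixed. Let $\pi_0$ be the conditional law of $g$. For almost every $G_0$,

$$\mathrm e^{\|g\|^2/2}\pi_0(dg)\text{ is invariant under }g\mapsto Og+\tau\text{ whenever }\beta_s\tau=(I-O)b_s\text{ for all }s\le t. \tag{9}$$

To see this, apply Lemma 3 to training moves along a basis of $v^\perp$, and take $C=\tau v^\top+(I-O)G_0$. Then $Cu_s=(I-O)a_s$. Every training pair, old or new, has $w\perp v$ and $y=G_0w$, so $Cw=(I-O)y$. Finally, $T(G_0+gv^\top)=G_0+(Og+\tau)v^\top$.

It suffices to prove the required inequalities under $\pi_0$ and then average over $G_0$. The pair $(v,0)$ has $\beta'=1$ and $b'=0$. Therefore

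$$N_{v,0}(v)=1/\operatorname{dist}(g,\mathcal L),\qquad\mathcal L=\operatorname{span}(b_1,\dots,b_t). \tag{10}$$

*Step 3: proof of (ii).* The next score replaces $\mathcal L$ by $\mathcal L+\mathbb Rb'$ in equation 10. If $b'\in\mathcal L$, nothing changes. Otherwise, note that equation 9 with $\tau=0$ makes $\pi_0$ invariant under orthogonal maps that fix $\mathcal L$ pointwise. The squared distance is thus multiplied by an independent $\mathrm{Beta}(\frac{j-1}2,\frac12)$ variable, where $j=m-\dim\mathcal L\ge m-t$.

The moment of order $-p/2$ of this variable is $\kappa_{j-1}/\kappa_j\ge1$. This ratio decreases in $j$, because the beta variable increases stochastically. The tower property now gives (ii).

*Step 4: proof of (i) when all $\beta_s$ vanish.* Clearly $V\le V^*$, so we must show that no pair $(u,a)$ does better than $(v,0)$. In the present case, which includes $t=0$, equation 9 allows all translations. Hence $g$ is standard Gaussian. If $\beta'=0$, then $N_{u,a}(v)=0$. Otherwise $1/N_{u,a}(v)=\operatorname{dist}(g-b'/\beta',\mathcal L)$, which stochastically dominates $\operatorname{dist}(g,\mathcal L)$ by (F1).

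*Step 5: proof of (i) in the remaining case.* Consider the nonempty affine space

$$\mathcal A=\Big\{\sum_sc_sb_s:\ \sum_sc_s\beta_s=1\Big\}=b+\mathcal A_0,$$

where $\mathcal A_0$ is its direction space and $b\perp\mathcal A_0$. If $b=0$, then $g=R_tc$ for some $c$. By equation 8, we may assume $b\ne0$. Put $\hat b=b/\|b\|$ and $z=P_{\mathcal A_0}^\perp(g-b)$. Since $\mathcal L=\mathcal A+\mathbb Rb$,

$$N_{v,0}(v)^{-2}=\|z\|^2-\langle z,\hat b\rangle^2.$$

Appending $(u,a)$ replaces $\mathcal A$ by $\mathcal A+\mathbb R(b'-\beta'b)$, and $1/N_{u,a}(v)$ is the distance from $g$ to this space. If the space equals $\mathcal A$, the required inequality holds pointwise. Otherwise, for a fixed unit vector $o\in\mathcal A_0^\perp$,

$$N_{u,a}(v)^{-2}=\|z\|^2-\langle z,o\rangle^2.$$

Each $b_s-\beta_sb$ lies in $\mathcal A_0$. Equation 9 therefore applies to $g\mapsto b+O(g-b)$ for every orthogonal $O$ that fixes $\mathcal A_0$ pointwise. Moreover,

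$$\|g\|^2=\|g-b\|^2+2\langle z,b\rangle+\|b\|^2.$$

It follows that $z$ has law $\mathrm e^{-\langle z,b\rangle}\omega(dz)$, where the measure $\omega$ is invariant under the orthogonal group of $\mathcal A_0^\perp$.

For a unit vector $\xi\in\mathcal A_0^\perp$, put

$$F_\xi=(\|z\|^2-\langle z,\xi\rangle^2)^{-p/2},\qquad H_\xi=\cosh(\|b\|\langle z,\xi\rangle).$$

Symmetrizing under $z\mapsto-z$ gives $\mathbb E_{\pi_0}F_\xi=\int F_\xi H_{\hat b}\,d\omega$. For fixed $z$, both $F_\xi$ and $H_\xi$ increase with $|\langle z,\xi\rangle|$, so

$$F_oH_{\hat b}+F_{\hat b}H_o\le F_oH_o+F_{\hat b}H_{\hat b}.$$

Integrate against $\omega$ and use the reflection that exchanges $o$ and $\hat b$. The left side becomes $2\mathbb E_{\pi_0}F_o$, and the right side becomes $2\mathbb E_{\pi_0}F_{\hat b}$. This proves (i). □

### Appendix B.4 Proofs of the Conservatism Bounds

*Proof of Lemma 1.* Given $f(X)$ and the seed, the residual at $x_\star$ is Gaussian with covariance $\sigma_X^2(x_\star)I_m$. Apply (F1). □

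*Proof of Theorem 1(a).* At each stage before the last score, define

$$\Phi=\mathbb E_vV(v),\qquad v\text{ standard Gaussian on }S^\perp.$$

By Lemma 2, $\{0\}\ne Q^\perp\subseteq S^\perp$, so almost every such $v$ lies outside $Q$. We claim that $\Phi/\kappa_{m-t}$ is a supermartingale, where $t$ is the current number of scores.

At a score, $S$ is unchanged, and the claim follows by integrating Lemma 4(ii) over $v$.

At a training move, the enlarged span $S'$ is determined before the label is seen. The definition of $N_{v,0}(v)$ does not involve training pairs, so the updated function satisfies $\mathbb E_\pi V'(v)=V(v)$ for every $v$. Let $v_1$ and $v_2$ be independent standard Gaussians on $S'^\perp$ and $S'\cap S^\perp$. Lemma 2 still applies after this move, so $v_1$ and $v_1\pm v_2$ lie in $S^\perp\setminus Q$ almost surely. Lemma 4(i) and the convexity of $V^*$ give

$$V(v_1)\le\tfrac12V(v_1+v_2)+\tfrac12V(v_1-v_2).$$

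Averaging yields $\mathbb E_\pi\Phi'\le\Phi$, which proves the claim. This is the only use of $p\ge1$. If all training precedes the first score, it is absorbed into $\mathcal H_0$ in Lemma 2, and the matrix game has no training moves.

Initially $N_{v,0}(v)=\|v\|^2/\|Gv\|$, so $\Phi/\kappa_m=\mathbb E\chi_D^p$. Stop just before the last score. This is a bounded stopping time, at which $m-t=\nu$. Apply Lemma 4(i) to the last score. With $N$ now computed from all $q$ scores and $v$ standard Gaussian on $S_q^\perp$, we obtain

$$\mathbb E\,\mathbb E_vN(v)^p\le\kappa_\nu\,\mathbb E\chi_D^p. \tag{11}$$

Suppose that $R_q^\top R_q\succeq\lambda\Sigma_q$ fails. After rescaling, there is a vector $c$ with $\|R_qc\|<1$ and $\|P_{S_q}^\perp U_qc\|=\lambda^{-1/2}$. Then $N(v)\ge|\langle v,U_qc\rangle|$, so

$$\mathbb E_vN(v)^p\ge\lambda^{-p/2}\,\mathbb E\chi_1^p.$$

By Markov's inequality and equation 11, the probability of this failure is at most the right side of equation 3.

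It remains to cover all $t\le q$. Failure of $R_t^\top R_t\succeq\lambda\Sigma_t$ can be read off from the history. Modify the strategy so that, after the first failure, it stops training and uses the pair $(0,0)$ for all remaining scores. The failure then persists to time $q$, and $Q\ne\mathbb R^D$ still holds before the last score. Applying the preceding bound to this strategy proves equation 3. □

*Proof of Theorem 1(b).* Take $p=\nu/2\ge2$. The digamma function $\Psi$ satisfies $\Psi(x)\le\log x\le\Psi(x+\frac12)$ for $x>0$. Integrating these inequalities in the formula of (F1) gives

$$\mathbb E\chi_D^p\le(D+p)^{p/2}\le(m+n)^{p/2},\qquad\mathbb E\chi_1^p\ge(p/\mathrm e)^{p/2}.$$

By (F1) and Jensen's inequality, $\kappa_\nu=1/\mathbb E\chi_{\nu-p}^p\le(\nu-p)^{-p/2}$. Equation 3 becomes

$$\mathbb P(m\Lambda<\lambda)\le\big(4\mathrm e\lambda(m+n)/\nu^2\big)^{\nu/4}.$$

Choose $\lambda$ so that the right side equals $\delta$. □

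*Proof of Theorem 1(c).* We follow the same strategy while recording a richer history. This history starts with $G^\top G$. It also maintains a subspace $\mathcal K\subseteq\mathbb R^m$, initially zero, for which $P_{\mathcal K}G$ is known.

- At a training move, record $y=Gw$ and add it to $\mathcal K$. The vector $G^\top y=G^\top Gw$ is already known.
- At the $t$-th score, choose from the history a unit vector $\xi_t\perp\mathcal K$ with $a_t\in\mathcal K+\mathbb R\xi_t$. Record $G^\top\xi_t$ and add $\xi_t$ to $\mathcal K$. Such a vector exists because $\dim\mathcal K\le t-1+D<m$.

The richer history determines all scores. Given this history, the law of $G$ is invariant under $G\mapsto OG$ for every orthogonal $O$ that fixes $\mathcal K$ pointwise. Indeed, each map in the updated group preserves the sets $A_{y,\epsilon}$ of the new observation, so the limiting argument of Lemma 3 applies.

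Let $\eta_1,\dots,\eta_q$ be independent $\mathcal N(0,I_m)$ vectors, independent of $G$. With $\mathcal K$ taken just before the $t$-th score, put

$$\zeta_t=P_{\mathcal K}\eta_t+\|P_{\mathcal K}^\perp\eta_t\|\,\xi_t.$$

There is an orthogonal map $O_t$, determined by the history at that moment and by $\eta_t$, that fixes $\mathcal K$ and sends $\zeta_t$ to $\eta_t$. The earlier vectors $\zeta_s$ lie in $\mathcal K$. Thus $[G,\zeta_1,\dots,\zeta_t]$ has the same Gram matrix as $[O_tG,\zeta_1,\dots,\zeta_{t-1},\eta_t]$. By conditional invariance, this Gram matrix has the same law as that of $[G,\zeta_1,\dots,\zeta_{t-1},\eta_t]$.

The vector $\eta_t$ is independent of the preceding columns and is rotation invariant. The law of the enlarged Gram matrix therefore depends only on the law of the preceding one. By induction, with $Z=[\zeta_1,\dots,\zeta_q]$, the Gram matrix of $[G,Z]$ is distributed as that of an $m\times(D+q)$ standard Gaussian matrix.

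Let $P_Z^\perp$ project off the columns of $Z$. The Schur complement $G^\top P_Z^\perp G$ is then distributed as the Gram matrix of an $(m-q)\times D$ standard Gaussian matrix.

After the $t$-th score, $\mathcal K=\operatorname{span}(\zeta_1,\dots,\zeta_t)+GS_t$ almost surely, and this space contains $a_1,\dots,a_t$. For each $c\in\mathbb R^t$, there is thus a $w\in S_t$ such that

$$\|R_tc\|\ge\|P_Z^\perp G(U_tc-w)\|\ge s_{\min}(P_Z^\perp G)\,\|P_{S_t}^\perp U_tc\|,$$

where $s_{\min}$ is the least singular value. Hence $\sqrt{m\Lambda}\ge s_{\min}(P_Z^\perp G)$, and (F2) gives equation 5. □

*Proof of Corollary 1.* Given $\phi$, the coordinates of $f$ are independent GPs with the stated kernel. □

*Proof of Corollary 2.* Condition on $\phi$. An arrangement of $W$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}\binom Wi\le(\mathrm eW/d)^d$ regions. Applying this layer by layer, we cover $\mathbb R^d$ by at most $J=(\mathrm eW/d)^{dL}$ closed polyhedra with nonempty interior, on each of which $\phi$ and $h$ are affine. These polyhedra are determined by the labels and the seed.

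Number the polyhedra by activation pattern. For each $j\le J$, consider the user who scores $d+1$ affinely independent points of the $j$-th polyhedron, or arbitrary points if there is no such polyhedron. Taking the first suitable rational points in a fixed enumeration makes this choice measurable.

Every $x$ in the polyhedron is an affine combination $\sum_sc_sx_s$ of the scored points. Consequently,

$$\hat\sigma_\mu^2(x)=c^\top\hat\Sigma_{d+1}c,\qquad\sigma_X^2(x)=c^\top\Sigma_{d+1}c.$$

Apply Theorem 1(c) with $q=d+1$, $n=0$ and failure probability $\delta/J$, and take a union bound over $j$. □

### Appendix B.5 Proofs of Sharpness

*Proof of Proposition 1.* The residual matrix has the law of $G\Sigma_q^{1/2}$, with $G$ an $m\times q$ standard Gaussian matrix. So $\hat\Sigma_q\succeq\lambda\Sigma_q$ is equivalent to $G^\top G\succeq m\lambda I$. This inequality implies those for $t<q$, which concern leading principal submatrices. The limit follows from (F3). □

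*Proof of Proposition 2.* Choose $\gamma\in(0,1]$ with $32\gamma^2\le\epsilon m\,\sigma_X^2(x_0)$. Choose $\rho$ with $\mathbb P(\|f(x_0)\|\le\rho)\ge1-\epsilon/2$, and put $\ell=\sqrt m(\rho+1)^2/\gamma$. Form a list $z_1,\dots,z_J\in\mathbb R^m$ that begins with the scaled basis vectors $\ell e_1,\dots,\ell e_m$ and continues with a $\gamma$-net of the ball of radius $\rho$.

Since $\sigma_X^2(x_0)>0$, we have $x_0\notin X$. Choose a unit vector $\theta$ such that $x\mapsto\langle\theta,x\rangle$ is injective on $X\cup\{x_0\}$. Put $x^{(j)}=x_0+j\eta\theta$. By continuity of $k$, a small enough $\eta>0$ has three properties:

- The points of $X$ and the points $x^{(j)}$ have distinct projections on $\theta$.
- Every $j$ satisfies $\sigma_X^2(x^{(j)})\ge\sigma_X^2(x_0)/2$.
- With probability at least $1-\epsilon/2$, every $j$ satisfies $\|f(x^{(j)})-f(x_0)\|\le\gamma/(2\sqrt m)$.

Let $h$ be a continuous piecewise linear function of $\langle\theta,x\rangle$ with $h=f$ on $X$ and $h(x^{(j)})=z_j$. This is a ReLU network with one hidden layer, and each output uses only its own labels.

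Score $x^{(1)},\dots,x^{(m)}$, and compute

$$\hat f_i=\frac{\ell^2-m\hat\sigma_\mu^2(x^{(i)})}{2\ell}=f_i(x^{(i)})-\frac{\|f(x^{(i)})\|^2}{2\ell}.$$

The two events above hold together with probability at least $1-\epsilon$. On their intersection, $|\hat f_i-f_i(x_0)|\le\gamma/\sqrt m$ for every $i$, so $\|\hat f-f(x_0)\|\le\gamma$.

Let $z_j$ be a point of the list nearest to $\hat f$. Then $\|z_j-\hat f\|\le2\gamma$. Choosing $x_{m+1}=x^{(j)}$ gives $\|f(x_{m+1})-h(x_{m+1})\|\le4\gamma$, and therefore

$$\hat\sigma_\mu^2(x_{m+1})\le\frac{16\gamma^2}m\le\frac\epsilon2\,\sigma_X^2(x_0)\le\epsilon\,\sigma_X^2(x_{m+1}).\qquad\square$$
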